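# A Short Proof of the Embedding-Bias Bound in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for an embedding $\psi(Z)$ rather than for $Z$ changes the residual correlation of two variables. Thams and Lundborg (2026) bound this change by partial $R^2$ values and determine it exactly under conditional independence. We prove their theorem in a few lines. Once the two variables are standardized, every square root in the statement cancels a denominator, and what remains is $\big||a|-|a-b|\big|\le |b|$ for two real numbers. The original proof is already short, so this saving is modest. A larger one concerns the robust test built on the theorem. Under unchanged assumptions, we derive its limit theory without the delta method and obtain its level and its consistency from one formula.

## 1 Introduction

The hypothesis $H_0\colon X\perp\!\!\!\perp Y\mid Z$ is often examined by correlating regression residuals (Shah and Peters, 2020). If $Z$ is a document or an image, the regressions usually see only an embedding $\psi(Z)$. Whatever the embedding loses may then remain in both residuals.

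**Example 1.1.** Let $Z_1,Z_2,\varepsilon_X,\varepsilon_Y$ be independent standard normal variables, with $Z=(Z_1,Z_2)$ and $\psi(Z)=Z_1$. The variables $X=Z_1+Z_2+\varepsilon_X$ and $Y=Z_1+Z_2+\varepsilon_Y$ satisfy $H_0$. Their residuals given $\psi(Z)$ share $Z_2$ and have correlation $1/2$.

The main theorem of Thams and Lundborg (2026, Theorem 2.3) quantifies this effect for arbitrary distributions. Their proof splits each residual into two orthogonal pieces, expands the variances and the covariance, and then converts the result to the correlation scale. We use the invariances of the statement first. Its three terms can then be read off from their definitions, with no splitting, expansion or conversion.

In Section 2, we state the theorem and explain this reduction. In Section 3, we turn to the robust test, which accounts for the longest proof in the original paper. The results are those of Thams and Lundborg, and our contribution lies in the proofs. We use none of their lemmas.

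### 1.1 Related work

**Omitted variables.** The content of the theorem is the classical law of total covariance, expressed through correlations. Its linear ancestor is the recursion for partial correlations (Yule, 1907), which Freidling and Zhao (2023, Proposition S3) formulate in Hilbert space. Cinelli and Hazlett (2020) and Chernozhukov et al. (2022) express omitted variable bias through partial $R^2$ values. Sajadi (2026) applies the law of total covariance to a conditioning variable measured with error. Appendix B compares these routes with ours.

**Residual correlation tests.** Xiang and Simon (2020) study plug-in estimators of nonparametric analogues of partial correlation. We control regression errors by the conditional second-moment argument of Shah and Peters (2020), in the cross-fitted form found in Chernozhukov et al. (2018) and in Thams and Lundborg (2026). The influence function of a correlation is classical (Devlin et al., 1975). The folded normal calibration of the robust test appears in Armstrong and Kolesár (2018).

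### 1.2 Notation

The variables $X$, $Y$ and $Z$ lie in arbitrary measurable spaces, $\psi$ is a fixed measurable map, and $V:=\psi(Z)$. The subscript $\mathrm{id}$ means that $\psi$ is the identity. We abbreviate real, square-integrable variables $f(X,Z)$ and $g(Y,Z)$ to $f$ and $g$. As usual,
$$
\operatorname{Cov}(f,g\mid T)=\mathbb E[fg\mid T]-\mathbb E[f\mid T]\,\mathbb E[g\mid T].
$$
This is bilinear, and it is unchanged when a square-integrable function of $T$ is added to either argument. A ratio with denominator zero is set to zero. The proofs are collected in Appendix A.

## 2 The bias of a residual correlation

### 2.1 Definitions

**Definition 2.1 (Residual correlation and discarded parts).** The residual variance, discarded part and partial $R^2$ of $f$ are
$$
\sigma_\psi^2(f):=\mathbb E[\operatorname{Var}(f\mid V)],\qquad
\Delta_\psi(f):=\mathbb E[f\mid Z]-\mathbb E[f\mid V],\qquad
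R^2_\psi(f):=\frac{\mathbb E[\Delta_\psi(f)^2]}{\sigma^2_\psi(f)}.
$$
The absolute residual correlation and the correlation of the discarded parts, which have mean zero, are
$$
\rho_\psi(f,g):=\frac{|\mathbb E[\operatorname{Cov}(f,g\mid V)]|}{\sigma_\psi(f)\,\sigma_\psi(g)},\qquad
\lambda_\psi(f,g):=\frac{\mathbb E[\Delta_\psi(f)\Delta_\psi(g)]}{\sqrt{\mathbb E[\Delta_\psi(f)^2]\,\mathbb E[\Delta_\psi(g)^2]}}.
$$

By the Cauchy–Schwarz inequality, the numerator of a correlation vanishes whenever its denominator does. Multiplying a correlation by its denominator therefore always returns its numerator.

### 2.2 Reducing the bound to two numbers

**Theorem 2.2 (Bias bound; Thams and Lundborg).** *For all square-integrable $f=f(X,Z)$ and $g=g(Y,Z)$,*
$$
\Big|\rho_\psi(f,g)-\sqrt{(1-R^2_\psi(f))(1-R^2_\psi(g))}\;\rho_{\mathrm{id}}(f,g)\Big|
\le|\lambda_\psi(f,g)|\sqrt{R^2_\psi(f)\,R^2_\psi(g)}. \tag{1}
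$$
*If $H_0$ holds, then $\rho_\psi(f,g)$ equals the right-hand side of (1).*

The original is stated for $f$ and $g$ that depend on $Z$ only through $V$. Neither proof needs this restriction.

The quantities in (1) stay the same when $f$ and $g$ are replaced by their standardized residuals given $V$. For such variables, the three terms of (1) are $|a|$, $|a-b|$ and $|b|$, where
$$
a:=\mathbb E[fg],\qquad b:=\mathbb E\big[\mathbb E[f\mid Z]\,\mathbb E[g\mid Z]\big]. \tag{2}
$$
The null hypothesis forces $a=b$. In Example 1.1, both equal $1/2$.

## 3 Testing under a tolerance

### 3.1 Estimating the residual correlation

Now let $X$ and $Y$ be real and square integrable. Put $\xi_X:=(X-\mathbb E[X\mid V])/\sigma_\psi(X)$, and define $\xi_Y$ in the same way. The signed residual correlation is $\rho^\pm_\psi:=\mathbb E[\xi_X\xi_Y]$, and its absolute value is $\rho_\psi:=\rho_\psi(X,Y)$.

Divide $n$ independent copies of $(X,Y,Z)$ into a fixed number $K$ of folds, chosen independently of the data. Let $\hat r_{X,i}:=X_i-\hat m_X(V_i)$, where the regression $\hat m_X$ is trained outside the fold of observation $i$. Write $\mathbb P_n$ for the average over $i$, and set $\hat\sigma_X^2:=\mathbb P_n\hat r_X^2$ and $\hat\xi_{X,i}:=\hat r_{X,i}/\hat\sigma_X$. With the same notation for $Y$, define $\hat\rho^\pm_\psi:=\mathbb P_n(\hat\xi_X\hat\xi_Y)$ and
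$$
v_\psi^2:=\operatorname{Var}\Big(\xi_X\xi_Y-\frac{\rho^\pm_\psi}{2}(\xi_X^2+\xi_Y^2)\Big),\qquad
\hat v_\psi^2:=\mathbb P_n\Big[\Big(\hat\xi_X\hat\xi_Y-\frac{\hat\rho^\pm_\psi}{2}(\hat\xi_X^2+\hat\xi_Y^2)\Big)^2\Big].
$$

**Assumption 3.1.** The residual $X-\mathbb E[X\mid V]$ has positive variance and a finite fourth moment, and $\mathbb P_n[(\hat m_X(V)-\mathbb E[X\mid V])^2]=o_P(n^{-1/2})$. The same holds for $Y$, and $v_\psi>0$.

These are the hypotheses of Thams and Lundborg (2026, Proposition 3.2), whose conclusion is the following.

**Proposition 3.2 (Asymptotic normality).** *Under Assumption 3.1, $\hat v_\psi\to v_\psi$ in probability, and $T_n:=\sqrt n(\hat\rho^\pm_\psi-\rho^\pm_\psi)/\hat v_\psi\to N(0,1)$ in distribution.*

### 3.2 Calibrating the robust test

For a tolerance $B\ge0$, the robust test rejects at level $\alpha\in(0,1)$ if $p_B<\alpha$, where
$$
p_B:=2-\Phi\Big(\frac{\sqrt n(|\hat\rho^\pm_\psi|-B)}{\hat v_\psi}\Big)-\Phi\Big(\frac{\sqrt n(|\hat\rho^\pm_\psi|+B)}{\hat v_\psi}\Big)
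$$
and $\Phi$ is the standard normal distribution function.

**Proposition 3.3 (Level and consistency).** *Under Assumption 3.1, $P(p_B<\alpha)$ tends to $0$ if $\rho_\psi<B$, to $\alpha$ if $\rho_\psi=B$, and to $1$ if $\rho_\psi>B$. In particular:*

1. *If $H_0$ holds and $\sqrt{R^2_\psi(X)R^2_\psi(Y)}\le B$, the limit is at most $\alpha$, with equality exactly when $\rho_\psi=B$.*
2. *If $\sqrt{(1-R^2_\psi(X))(1-R^2_\psi(Y))}\,\rho_{\mathrm{id}}>B+\sqrt{R^2_\psi(X)R^2_\psi(Y)}$, the limit is $1$.*

The two items are Proposition 3.4 and Corollary A.3 of Thams and Lundborg (2026).

## 4 Discussion

In standardized units, the bias bound is the triangle inequality on the real line. Our proof rests on the same elementary properties of conditional expectation as the original. Its advantage is that it takes fewer steps, and we claim no new probabilistic principle. The test itself is unchanged, so its guarantees remain pointwise in the distribution and the tolerance must still be supplied by the analyst.

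### AI use statement

This note was written by an AI system. Its proofs have not been refereed or formally verified.

## Appendix A. Proofs

### A.1 Proof of Theorem 2.2

If $\sigma_\psi(f)\sigma_\psi(g)=0$, then $f$ or $g$ is almost surely a function of $V$, and all three correlations in (1) are zero. Otherwise, note that no quantity in (1) changes when $f$ or $g$ is shifted by a function of $V$ or multiplied by a positive constant. We may thus assume $\mathbb E[f\mid V]=0$ and $\mathbb E[f^2]=1$. Then
$$
\Delta_\psi(f)=\mathbb E[f\mid Z],\qquad R^2_\psi(f)=\mathbb E\big[\mathbb E[f\mid Z]^2\big],\qquad 1-R^2_\psi(f)=\mathbb E[\operatorname{Var}(f\mid Z)],
$$
and likewise for $g$. So each square root in (1) is the denominator of the correlation beside it. With $a$ and $b$ from (2), we have $\mathbb E[\operatorname{Cov}(f,g\mid Z)]=a-b$, and (1) reads
$$
\big||a|-|a-b|\big|\le|b|,
$$
which is the triangle inequality. Under $H_0$, $\operatorname{Cov}(f,g\mid Z)=0$, so $|a|=|b|$, which is the second claim. ∎

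### A.2 Proof of Proposition 3.2

Rescaling each variable together with its regression, assume $\sigma_\psi(X)=\sigma_\psi(Y)=1$. Abbreviate $\rho^\pm_\psi$, $\hat\rho^\pm_\psi$, $\hat\sigma_X$ and $\hat\sigma_Y$ to $\rho$, $\hat\rho$, $s$ and $t$. Let $|\cdot|$ be the Euclidean or Frobenius norm, and let $\|c\|_n:=(\mathbb P_n|c|^2)^{1/2}$. Define
$$
w_i:=(\xi_{X,i},\xi_{Y,i})^\top,\qquad \hat w_i:=(\hat r_{X,i},\hat r_{Y,i})^\top,\qquad e_i:=\hat w_i-w_i.
$$
The regressions enter the statistics only through
$$
D_i:=\hat w_i\hat w_i^\top-w_iw_i^\top=w_ie_i^\top+e_iw_i^\top+e_ie_i^\top .
$$
We begin by showing that
$$
\|D\|_n=o_P(1),\qquad \sqrt n\,\mathbb P_nD=o_P(1). \tag{A.1}
$$

By assumption, $\epsilon_n:=\sqrt n\,\mathbb P_n|e|^2=o_P(1)$. Any real numbers $c_i$ satisfy $\max_i|c_i|\le\sqrt n\|c\|_n$, and hence
$$
\mathbb P_n(c\,|e|^2)\le\epsilon_n\|c\|_n. \tag{A.2}
$$
Taking $c=|e|^2$ gives $\|ee^\top\|_n\le\epsilon_n$. Taking $c=|w|^2$ gives $\|we^\top\|_n^2=o_P(1)$, because $\mathbb E|w|^4<\infty$. This proves the first half of (A.1).

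For the second half, $\sqrt n\,|\mathbb P_n(ee^\top)|\le\epsilon_n$, so it suffices to show that $S:=n^{-1/2}\sum_{i\in I}w_ie_i^\top=o_P(1)$ for each fold $I$. Let $\mathcal A$ be generated by the observations outside $I$, the regressions trained on them, and $(V_i)_{i\in I}$. Given $\mathcal A$, the $e_i$ with $i\in I$ are fixed, and the $w_i$ are independent and centred. With $\tau_i:=\mathbb E[|w_i|^2\mid V_i]$, (A.2) gives
$$
\mathbb E[|S|^2\mid\mathcal A]\le\mathbb P_n(\tau|e|^2)\le\epsilon_n\|\tau\|_n=o_P(1),
$$
since $\mathbb E[\tau_i^2]\le\mathbb E|w|^4$. By Jensen's inequality and bounded convergence,
$$
\mathbb E\min\{1,|S|^2\}\le\mathbb E\min\{1,\mathbb E[|S|^2\mid\mathcal A]\}\to0.
$$
This proves (A.1).

By (A.1) and Chebyshev's inequality, $\mathbb P_n(\hat w\hat w^\top)=\mathbb E[ww^\top]+O_P(n^{-1/2})$. Thus $s$ and $t$ are both $1+O_P(n^{-1/2})$, and $\hat\rho\to\rho$ in probability. It follows that, in probability,
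$$
\hat A:=\frac12\begin{pmatrix}-\hat\rho/s^2&1/(st)\\ 1/(st)&-\hat\rho/t^2\end{pmatrix}
\longrightarrow
A:=\frac12\begin{pmatrix}-\rho&1\\ 1&-\rho\end{pmatrix}.
$$
The variables $\eta_i:=w_i^\top Aw_i$ are independent and identically distributed, with mean zero and variance $v_\psi^2$. Completing the square in $\mathbb P_n(\hat w^\top A\hat w)=st\hat\rho-\rho(s^2+t^2)/2$ gives the exact identity
$$
st\,(\hat\rho-\rho)=\mathbb P_n\eta+\operatorname{tr}(A\,\mathbb P_nD)+\frac\rho2(s-t)^2. \tag{A.3}
$$
The last two terms are $o_P(n^{-1/2})$, so $\sqrt n(\hat\rho-\rho)\to N(0,v_\psi^2)$ by the central limit theorem.

Finally, $\hat v_\psi=\|\hat w^\top\hat A\hat w\|_n$ and
$$
\hat w_i^\top\hat A\hat w_i-\eta_i=\operatorname{tr}(\hat AD_i)+w_i^\top(\hat A-A)w_i.
$$
Therefore
$$
\big|\hat v_\psi-\|\eta\|_n\big|\le|\hat A|\,\|D\|_n+|\hat A-A|\,\|ww^\top\|_n=o_P(1).
$$
The law of large numbers gives $\|\eta\|_n\to v_\psi$, and Slutsky's lemma finishes the proof. ∎

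### A.3 Proof of Proposition 3.3

Again write $\rho$ for $\rho^\pm_\psi$. For every $\beta$, the function $F(x):=\Phi(x-\beta)+\Phi(x+\beta)-1$ is odd and increasing, so $F(|x|)=|F(x)|$. Hence
$$
1-p_B=\Big|\Phi\Big(T_n+\frac{\sqrt n(\rho-B)}{\hat v_\psi}\Big)+\Phi\Big(T_n+\frac{\sqrt n(\rho+B)}{\hat v_\psi}\Big)-1\Big|. \tag{A.4}
$$
By Proposition 3.2, a $\Phi$-term tends in probability to $0$ if its shift is negative and to $1$ if its shift is positive. If the shift is zero, the term equals $U_n:=\Phi(T_n)$, which is asymptotically uniform on $(0,1)$.

For $|\rho|<B$, the shifts have opposite signs, so $p_B\to1$. For $|\rho|>B$, they have the same sign, so $p_B\to0$. For $|\rho|=B$, the right-hand side of (A.4) is $U_n$, $1-U_n$ or $|2U_n-1|$ up to $o_P(1)$, and each of these is asymptotically uniform. This gives the three limits.

Since $|\lambda_\psi(X,Y)|\le1$, Theorem 2.2 gives $\rho_\psi\le B$ in item 1 and $\rho_\psi>B$ in item 2. ∎

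## Appendix B. Relation to earlier proofs

### B.1 The bias bound

The only earlier proof of Theorem 2.2 known to us is that of Thams and Lundborg (2026, Section 2.2 and Appendix A.1). Apart from degenerate cases, it has five steps:

1. Write each residual given $V$ as a residual given $Z$ plus a discarded part.
2. Use orthogonality to decompose the variances.
3. Eliminate two cross terms to decompose the covariance.
4. Divide by the standard deviations and substitute the partial $R^2$ values.
5. Apply the reverse triangle inequality.

Appendix A.1 keeps the last step and replaces the first four by one normalization. After it, the covariance decomposition is the tautology $a=(a-b)+b$.

The related results do not shorten the argument. The law of total covariance, as used by Sajadi (2026, Equation 12), gives the covariance decomposition but leaves the conversion to correlations. The identity of Chernozhukov et al. (2022) first requires a Riesz representation of the target. The recursion in Freidling and Zhao (2023, Proposition S3(iv)) removes a one-dimensional subspace, whereas the two discarded parts generally span a plane.

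There is little room for a proof that uses less. Take $\psi$ constant, $X=U-\mathbb E[U\mid Z]$ and $Y=h(Z)$, with $U$ and $h(Z)$ square integrable. Then $H_0$ holds and $\Delta_\psi(X)=0$, so the theorem yields $\mathbb E[(U-\mathbb E[U\mid Z])h(Z)]=0$. It thus contains the defining property of conditional expectation, on which our normalization rests.

### B.2 The robust test

Thams and Lundborg (2026, Appendices A.3 to A.5) apply a three-dimensional central limit theorem and the delta method. They then bound the error of the estimated influence function term by term, and treat level and consistency separately.

We retain their conditioning on the other folds and their comparison of $\hat v_\psi$ with $\|\eta\|_n$. The identity (A.3) replaces the delta method and needs only the scalar central limit theorem. The bounds (A.1) serve both the estimator and its variance, which removes the term-by-term expansion. The formula (A.4) covers all values of $\rho^\pm_\psi$ and $B$.
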